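\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Reg}{\widehat{\mathcal{C}}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\title{A Kernel Jacobian Score for\\ Near-Minimum-Volume Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal calibration makes every nonconformity score valid, so scores for multivariate residuals compete on the volume of their regions. Kernel scores can follow curved residual distributions, but little is known about their volume in high dimension. We introduce the Kernel Jacobian Score (KJS), which divides a kernel quadratic form by a determinant built from feature derivatives and is fitted by convex programming. Suppose that an unknown polynomial map, with components of degrees $r_1,\dots,r_d\le r$, sends the residual to a Gaussian or to any other spherical log-concave law. With $d^{O(r)}$ samples and in polynomial time, the KJS region at a fixed miscoverage $\alpha$ has at most $d^{O(r)}\,r_1\cdots r_d$ times the volume of the smallest measurable set with miscoverage $c\alpha/d$. The bound involves no condition number. We also prove that no valid procedure avoids the B\'ezout factor $r_1\cdots r_d$, whatever its sample size and running time. The minimax volume ratio is therefore determined up to a polynomial factor and is attained efficiently. For the RBF kernel we obtain a dimension-free ratio in $\vol^{1/d}$ against all flows of polynomially bounded RKHS norm.
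\end{abstract}

\section{Introduction}

Split conformal prediction turns any score on residuals into a region that covers a new response with probability at least $1-\alpha$ \cite{vovk,lei2018}. The remaining question is how large the region is. For responses in $\R^d$, the natural benchmark is the smallest set carrying the required probability, which is a level set of the residual density.

This benchmark is hardest to approach when the output coordinates are tied by nonlinear relations. The residuals then lie close to a curved set of lower dimension. An ellipsoid has to fill the convex hull of that set, and a local density estimate needs exponentially many samples to trace it. A normalizing flow can straighten it, but fitting a general flow is a nonconvex problem.

Meyer and Xu \cite{meyerxu} ask for a score that adapts to the residual geometry with neither a fixed shape nor a trained generative model. Their Multivariate Kernel Score (MKS) is a Mahalanobis distance in a reproducing kernel Hilbert space (RKHS), or equivalently a Gaussian process (GP) posterior variance. In their experiments it gives much smaller regions than ellipsoids, and more so as $d$ grows. Their theorems concern coverage only, and their experiments stop at $d=10$ because volumes are estimated by Monte Carlo. Their work leaves open whether a kernel score can be proved to compete with a generative model in high dimension.

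We show that one can, once the score also uses derivatives. Any positive semidefinite kernel quadratic form equals $|F(x)|^2$ for a vector $F$ of functions in the RKHS. The MKS is of this type and ignores how strongly $F$ expands volume. We divide by the Jacobian of $F$, as a normalizing flow would, but allow $F$ any number of components. Fitting then becomes convex. The change-of-variables formula no longer controls the size of the region, and we replace it by a count of the common zeros of $d$ Gaussian processes. This count shows that the convex relaxation costs only a polynomial factor in volume beyond what is statistically unavoidable.

There are three contributions. (1) We define the KJS and prove an explicit volume bound for all its sublevel sets (Theorem~\ref{thm:volume}). This yields an oracle inequality for every residual law with a density (Theorem~\ref{thm:oracle}). (2) We determine the minimax volume ratio, up to a polynomial factor, over all laws that a polynomial map sends to a spherical log-concave law. It is the product of the degrees of the map. The KJS attains it in polynomial time without knowing the individual degrees (Theorem~\ref{thm:upper}), and no valid procedure does better (Theorem~\ref{thm:lower}). On a high-dimensional version of the synthetic model of \cite{meyerxu}, the KJS loses a factor $2^{d/2}\mathrm{poly}(d)$, the quadratic MKS loses at least $(cd)^{d/4}$, and the loss of the ellipsoid is unbounded (Proposition~\ref{prop:example}). (3) For the RBF kernel, we prove a dimension-free ratio in $\vol^{1/d}$ against every flow whose RKHS norm is polynomial in $d$ (Theorem~\ref{thm:rbf}).

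\section{Background}

\paragraph{Split conformal prediction.}
A predictor $\hat f$ has been trained on separate data, and the residuals $\varepsilon=Y-\hat f(X)$ are i.i.d.\ with law $P$ on $\R^d$. As in \cite{meyerxu}, we use a fit fold and a quantile fold, here each of size $T$. A score $S$ is built on the fit fold. The threshold $\hat q$ is the $\lceil(1-\alpha)(T+1)\rceil$-th smallest score on the quantile fold, and the prediction region is $\hat f(X)+\Reg$ with $\Reg=\{x:S(x)\le\hat q\}$. Its marginal coverage is at least $1-\alpha$ for every $S$ \cite{vovk,lei2018}. We compare its volume with
\[
\OPT_\eta(P)=\inf\{\vol(O):\ O\text{ Borel},\ P(O)\ge1-\eta\}.
\]
We write $\Ball$ for the closed unit ball of $\R^d$, $\omega_d$ for its volume, and $DF$ for the Jacobian matrix of $F$. The letters $c,C,C_0,\dots$ denote positive absolute constants, which we do not optimize.

\paragraph{Volume guarantees.}
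Conformal regions built from density estimates approach the optimal volume at nonparametric rates that deteriorate with $d$ \cite{lei2013}. Empirical minimum-volume sets over a VC class need few samples, but finding them is a separate computational problem \cite{scott}. The closest efficient results are due to Gao, Shan, Srinivas and Vijayaraghavan \cite{gao1,gao2}, who treat arbitrary distributions and compete with balls and ellipsoids. Against an ellipsoid with condition number $\beta$ and miscoverage $\eta$, they obtain the volume ratio $O(\beta)^{\gamma d}$ at miscoverage $O(\eta/\gamma)$. We also allow the benchmark a smaller miscoverage than our own. Our benchmark sets may be nonconvex, disconnected and arbitrarily thin, while their results tolerate arbitrary outliers and ours require a tail condition.

\paragraph{Kernel scores and normalizing flows.}
Up to centering, the MKS is the reciprocal of a regularized Christoffel function. For Sobolev-type kernels in fixed dimension, Pauwels, Bach and Vert \cite{pauwels} relate this function to the density. Polynomial sublevel sets have long been fitted to point clouds by minimizing convex surrogates for their volume \cite{magnani,dabbene}. Flows serve as conformal scores in \cite{contra}. Their likelihood is concave for monotone triangular maps in given coordinates \cite{marzouk}, but not in general. The Gram determinant of the Jacobian appears as a training objective for overcomplete networks in Shriki, Sompolinsky and Lee \cite{shriki}. We know of no earlier polynomial-time volume guarantee in high dimension against general polynomial flows, even of degree two.

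\section{Kernel Jacobian Score}\label{sec:score}

Fix a maximal degree $r\ge1$ and put $N=\binom{d+r}{r}$. For $j=1,\dots,r$, let $\phi_j$ be the feature map of the polynomial kernel $k_j(x,y)=(1+x^\top y)^j$. Its coordinates form a basis of the polynomials of degree at most $j$.

\begin{definition}[Kernel Jacobian Score]\label{def:kjs}
For a tuple $A=(A_1,\dots,A_r)$ of positive semidefinite matrices, let
\[
Q_A(x)=\sum_{j=1}^r\phi_j(x)^\top A_j\phi_j(x),\qquad
G_A(x)=\sum_{j=1}^r\frac1{j^2}\,D\phi_j(x)^\top A_j\,D\phi_j(x)\in\R^{d\times d}.
\]
The Kernel Jacobian Score is $S_A=m_A/u_A\in(0,\infty]$, where
\[
m_A=\max(1,Q_A)^{1+r/d},\qquad u_A=(\det G_A)^{1/d}.
\]
\end{definition}

With $F_j=A_j^{1/2}\phi_j$ we have $Q_A=\sum_j|F_j|^2$ and $G_A=\sum_jj^{-2}DF_j^\top DF_j$. Conversely, any vector-valued polynomials $F_j$ with $\deg F_j\le j$ define a tuple $A$ through these identities. The weights $j^{-2}$ discount the Jacobian of high-degree features, which lets one fit adapt to all degree profiles.

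\begin{theorem}[Volume Inequality]\label{thm:volume}
Let $K=e^{2r}N^{3/2}$. For all $d,r\ge1$ and every $A$,
\[
\int_{\R^d}S_A(x)^{-d/2}\,dx\le K\omega_d .
\]
In particular, $\vol\{S_A\le q\}\le K\omega_d\,q^{d/2}$ for every $q>0$.
\end{theorem}

The proof is in Appendix~\ref{app:volume}. The bound does not depend on $A$, so the conformal threshold itself certifies an upper bound on the volume, with no Monte Carlo estimate. It also shows how to fit the score: we should make a high quantile of $S_A$ small. Since $S_A\le s$ is equivalent to $m_A-su_A\le0$, we use the loss
\[
L(A,s;x)=\bigl(m_A(x)-s\,u_A(x)\bigr)_+
\]
and write $\widehat L(A,s)$ for its average over the fit fold.

\begin{algorithm}[h]
\caption{Kernel Jacobian Conformal Prediction}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Fit fold, quantile fold, degree $r$, level $\alpha$, tolerance $0<\kappa\le\alpha/24$
\STATE Let $s_0=\inf\{s>0:\ \widehat L(A,s)\le2\kappa\text{ for some }A\}$
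\STATE Find $(\hat A,\hat s)$ with $\widehat L(\hat A,\hat s)\le3\kappa$ and $0<\hat s\le(1+1/d)s_0$
\STATE Let $\hat q$ be the conformal threshold of $S_{\hat A}$ on the quantile fold
\ENSURE Region $\hat f(X)+\Reg$, where $\Reg=\{x:S_{\hat A}(x)\le\hat q\}$
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Computation]\label{prop:comp}
For each $s>0$, the map $A\mapsto\widehat L(A,s)$ is convex. Suppose that no nonzero polynomial of degree at most $r$ vanishes on the fit fold, which holds almost surely if $P$ has a density and $T\ge N$. Then $s_0>0$, and for rational inputs Step~2 takes time polynomial in $N$ and the input length.
\end{proposition}

The proof is in Appendix~\ref{app:comp}. The next result compares the output with every member of the convex family.

\begin{theorem}[Oracle Inequality]\label{thm:oracle}
Let $P$ have a density, let $\delta\in(0,1)$, and suppose that
\begin{equation}\label{eq:T}
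T\ge C\left(\frac{rN^2\log(d+r)+\log(3/\delta)}{\alpha^2}+\frac1{\kappa\delta}\right).
\end{equation}
Let $(A,s)$ be any fixed pair with
\begin{equation}\label{eq:adm}
\E\bigl[m_A(\varepsilon)^2\,\mathbf 1\{S_A(\varepsilon)>s\}\bigr]\le\kappa .
\end{equation}
Then, with probability at least $1-\delta$,
\[
\vol(\Reg)\le2K\,e^{12\kappa d/\alpha}\,\omega_d\,s^{d/2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:oracle}. For the following laws, the right side can be compared with the true optimum.

\begin{definition}[Polynomial Flow Class]\label{def:class}
For positive integers $r_1,\dots,r_d$, the class $\mathcal P(r_1,\dots,r_d)$ consists of the laws of random vectors $\varepsilon$ for which some polynomial map $F=(f_1,\dots,f_d)$ with $\deg f_i\le r_i$ gives $F(\varepsilon)$ a spherically symmetric log-concave density. Its B\'ezout number is $\Pi=r_1\cdots r_d$.
\end{definition}

The latent law is unknown and may be, for example, Gaussian or uniform on a ball. The map need not be injective or triangular, and its coefficients are unrestricted. The class contains all nondegenerate Gaussians. It also contains acyclic polynomial structural equation models with additive Gaussian noise, observed after an unknown invertible linear mixing, and laws with exponentially many modes.

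\begin{theorem}[Near-Minimum Volume]\label{thm:upper}
There is an absolute constant $C_0$ with the following property. Let $r\le d$, $\eta\in(0,1)$ and $\Lambda=\max\{1,d^{-1}\log(1/\eta)\}$. Suppose that $\kappa=C_0\Lambda^8\eta\le\alpha/24$ and that \eqref{eq:T} holds. For all $r_1,\dots,r_d\le r$ and all $P\in\mathcal P(r_1,\dots,r_d)$, with probability at least $1-\delta$,
\[
\vol(\Reg)\le\frac{2K(9\Lambda)^r}{\eta}\;e^{12\kappa d/\alpha}\cdot\Pi\cdot\OPT_\eta(P).
\]
In particular, if $\eta=\alpha/(24C_0d)$ and $d$ is large enough that $\eta\ge e^{-d}$, then
\begin{equation}\label{eq:main}
\vol(\Reg)\le\alpha^{-1}(Cd)^{2r+1}\cdot\Pi\cdot\OPT_\eta(P).
\end{equation}
\end{theorem}

\begin{theorem}[The B\'ezout Factor Is Necessary]\label{thm:lower}
Let $\alpha\le1/4$ and let $T$ be arbitrary. Consider any measurable, possibly randomized procedure that maps $T$ i.i.d.\ residuals to a region $\Reg$ and has marginal coverage at least $1-\alpha$ for every $P\in\mathcal P(r_1,\dots,r_d)$. For some $P$ in this class, with probability at least $1/2$,
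\[
\vol(\Reg)\ge\frac{\Pi}{16(1+\log_2\Pi)}\;\OPT_0(P).
\]
\end{theorem}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\paragraph{Remark.}
Fix $r$ and $\alpha\le1/4$. Since $\OPT_0\ge\OPT_\eta$, Theorem~\ref{thm:lower} matches \eqref{eq:main} up to a polynomial in $d$. On the scale $\vol^{1/d}$ used in \cite{gao1,gao2}, the minimax ratio is therefore
\[
\bigl(1+O(d^{-1}\log d)\bigr)\,(r_1\cdots r_d)^{1/d},
\]
the geometric mean of the degrees. It tends to one when only $o(d)$ components are nonlinear, however thin and curved the law is in those components. One can also take $\eta=\theta\alpha$ for a small constant $\theta$, at the price of a factor $e^{O(\theta)}$ in $\vol^{1/d}$.

\section{Probabilistic and Geometric Structure}

\subsection{Gaussian Process Connection}

The MKS is the variance of a Gaussian process. The KJS is controlled by the zeros of Gaussian processes. Fix $\tau>0$ and let $g_j$ be the centered GP with covariance $\tau^2+\phi_j(x)^\top A_j\phi_j(y)$. Its sample paths are polynomials of degree at most $j$. With $F_j=A_j^{1/2}\phi_j$, define at each point $x$
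\begin{equation}\label{eq:ell}
w_j^2=\tau^2+|F_j|^2,\quad
\Theta_j=\Bigl(I+\frac{F_jF_j^\top}{\tau^2}\Bigr)^{-1},\quad
\Gamma_j=\frac{DF_j^\top\Theta_jDF_j}{w_j^2},\quad
\mathcal E_j=\frac1j\,\Gamma_j^{1/2}\Ball .
\end{equation}
Here $w_j^2$ is the variance of $g_j$, and $\Gamma_j$ is the covariance of the gradient of $g_j/w_j$.

\begin{proposition}[Zero Counting]\label{prop:zeros}
For all $t_1,\dots,t_r\ge0$, the Minkowski sums of the ellipsoids \eqref{eq:ell} satisfy
\[
\int_{\R^d}\vol\Bigl(\sum_jt_j\mathcal E_j(x)\Bigr)dx\le\frac{(2\pi)^d}{d!}\Bigl(\sum_jt_j\Bigr)^d .
\]
\end{proposition}

The proof is in Appendix~\ref{app:zeros}. Kabluchko and Zaporozhets \cite{kz} showed that the intensity of the common zeros of $d$ independent Gaussian processes is a mixed volume of such ellipsoids. B\'ezout's theorem bounds the number of these zeros. Bounding volume by counting intersections is classical in integral geometry; see \cite{edelman}. The additional step in Theorem~\ref{thm:volume} is to pass from the mixed volumes to the single determinant $\det G_A$, whose matrix is linear in $A$, while losing only a polynomial factor.

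\subsection{Special Cases and Properties}

For $r=1$ the matrix $G_A$ is constant and $Q_A$ is a convex quadratic, so the regions are ellipsoids. For general $r$, the MKS with kernel $k_r$ is a sum of squares of polynomials and hence one of the forms $Q_A$. The family of scores is closed, up to constant factors, under invertible affine maps of $\R^d$. This is why no condition number appears in the volume bounds.

Polynomial flows are also special cases. Given $F=(f_1,\dots,f_d)$ with $\deg f_i\le r_i\le r$, let $F_j$ collect the components with $r_i=j$. The resulting tuple $A$ has $G_A=\sum_ir_i^{-2}\nabla f_i\nabla f_i^\top$, so that
\begin{equation}\label{eq:flow}
Q_A=|F|^2,\qquad S_A^{-d/2}=\frac{|\det DF|}{\Pi\,\max(1,|F|)^{d+r}} .
\end{equation}

This gives a guarantee with no assumption on the latent law. Let $P$ be any law with a density that is supported in $O=\{|F|\le1\}$, where $F$ is a polynomial bijection with constant Jacobian determinant. By \eqref{eq:flow}, the score is constant on $O$, and its value $s$ satisfies $\omega_ds^{d/2}=\Pi\vol(O)$. Theorem~\ref{thm:oracle} with $\kappa=\alpha/(24d)$ then gives $\vol(\Reg)\le4K\,\Pi\vol(O)$ with probability at least $1-\delta$.

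\subsection{The RBF Kernel}\label{sec:rbf}

Let $\mathcal H$ and $\phi$ be the RKHS and feature map of $k(x,y)=e^{-|x-y|^2/2}$, with residuals measured in units of the lengthscale. Let $A$ range over the positive operators on $\mathcal H$ with $\tr A\le B^2$, and set
\[
Q_A=\langle\phi,A\phi\rangle,\quad
G_A=I+\bigl(\langle\partial_a\phi,A\,\partial_b\phi\rangle\bigr)_{a,b\le d},\quad
m_A=\max(1,Q_A),\quad u_A=(\det G_A)^{1/d}.
\]
The score is $S_A=m_A/u_A$ on the ball $R\Ball$ and $+\infty$ outside it. Algorithm~\ref{alg} is otherwise unchanged. Compressing $A$ to the span of the vectors $\phi(\varepsilon_i)$ and $\partial_a\phi(\varepsilon_i)$ preserves $\widehat L$ and does not increase the trace. For each $s$, the fit is thus a convex program over matrices of order at most $T(d+1)$, expressed through derivatives of $k$.

\begin{theorem}[Dimension-Free Ratio for the RBF Kernel]\label{thm:rbf}
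Let $d\ge2$, $R\ge1$, $2\le B\le e^d$, $\kappa=\alpha/24$ and $T\ge CB^8d^2/(\alpha\delta)^2$. Let $P$ be supported in $R\Ball$. Suppose that some $F=(f_1,\dots,f_d)$ with $\sum_i\|f_i\|_{\mathcal H}^2\le B^2$ sends $P$ to a law on $\Ball$ with density at most $M^d/\omega_d$. Then, with probability at least $1-\delta$,
\[
\vol(\Reg)\le\frac1\alpha\left[CRM\Bigl(1+\frac{\log B}{\log d}\Bigr)\right]^d\OPT_{\alpha/48}(P).
\]
\end{theorem}

The proof is in Appendix~\ref{app:rbf}. A lengthscale comparable to the diameter of the data corresponds to $R=O(1)$. If also $M=O(1)$ and $B=\mathrm{poly}(d)$, the sample size is polynomial and the ratio in $\vol^{1/d}$ is a constant. Uniform polynomial approximation of $F$ would need a degree that grows with $B$. We instead expand $F$ around a random center, where degree $O(1+\log B/\log d)$ is enough.

\section{A Synthetic Example}

The synthetic noise of \cite{meyerxu} is a Gaussian bent along a parabola. We take $n=d/2$ independent copies, rescale the coordinates, and let the thickness $\sigma$ vary:
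\[
\varepsilon=(v_i,w_i)_{i\le n},\qquad w_i=\frac{v_i^2-1}{\sqrt2}+\sigma z_i,\qquad v_i,z_i\ \text{i.i.d.}\ \mathcal N(0,1).
\]
This law belongs to $\mathcal P(1,2,\dots,1,2)$. By \eqref{eq:main}, the KJS with $r=2$ has volume ratio at most $2^{d/2}\mathrm{poly}(d)$ for every $\sigma>0$. We compare it with the population MKS $\langle\phi-\mu,(\Sigma+\lambda I)^{-1}(\phi-\mu)\rangle$, where $\mu$ and $\Sigma$ are the mean and covariance of the features under $P$.

\begin{proposition}[Separation]\label{prop:example}
Let $d\ge C$ be even, $0<\sigma\le1/d$, $e^{-d}\le\eta<1$ and $\lambda>0$. Every sublevel set of the population MKS with probability at least $1/2$ has volume at least
\[
(c/\sigma)^{d/2}\,\OPT_\eta(P)\ \text{ for the linear kernel},\qquad
(cd)^{d/4}\,\OPT_\eta(P)\ \text{ for the kernel }k_2 .
\]
\end{proposition}

The proof is in Appendix~\ref{app:example}. The quadratic MKS has the features needed to describe this law. However, it sums about $d^2/2$ whitened features, of which only $d/2$ measure the distance to the parabolas. The others set the threshold and widen the region by a factor of order $\sqrt d$ in each thin direction.

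\section{Conclusion}

Dividing a kernel quadratic form by its Jacobian gives a score that is fitted by convex programming and comes with its own volume bound. Over polynomial flows it attains the minimax volume ratio, the B\'ezout number, up to a polynomial factor. With the RBF kernel it is within a dimension-free factor in $\vol^{1/d}$ of every flow of polynomial norm.

Our guarantees compare with an oracle at a smaller miscoverage than $\alpha$, and we have not evaluated the method numerically. The lower bound uses maps that are many-to-one on $\R^d$. Whether a polynomial-time method can beat the B\'ezout factor when the flow is known to be bijective remains open.

\appendix

\section{Derivations and Proofs}

\subsection{Proof of Proposition~\ref{prop:zeros} (Zero Counting)}\label{app:zeros}

We use two known results. By B\'ezout's theorem, a system of $d$ polynomial equations in $\R^d$, of degrees at most $j_1,\dots,j_d$, has at most $j_1\cdots j_d$ solutions with nonsingular Jacobian \cite[Section~11.5]{bcr}. For independent $Y_i\sim\mathcal N(0,\Sigma_i)$ in $\R^d$, with $V$ denoting mixed volume,
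\begin{equation}\label{eq:kz}
\E|\det(Y_1,\dots,Y_d)|=\frac{d!}{(2\pi)^{d/2}}\,V(\Sigma_1^{1/2}\Ball,\dots,\Sigma_d^{1/2}\Ball).
\end{equation}
This is \cite[Corollary~1.2]{kz}, extended to singular $\Sigma_i$ by continuity.

\begin{proof}
Fix $j_1,\dots,j_d\in\{1,\dots,r\}$. Let $b_1,\dots,b_d$ be independent standard Gaussian vectors and put $H_b(x)=(\langle b_i,F_{j_i}(x)\rangle/\tau)_{i\le d}$. Let $\gamma_d$ be the standard Gaussian density on $\R^d$. For every $b$, the area formula and B\'ezout's theorem give
\begin{equation}\label{eq:area}
\int\gamma_d(H_b)\,|\det DH_b|\,dx
=\int\gamma_d(a)\,\#\{x:H_b(x)=a,\ \det DH_b(x)\ne0\}\,da\le\prod_ij_i .
\end{equation}
We take the expectation of the integrand on the left at a fixed $x$. Write $j=j_i$ and note that $\det\Theta_j=\tau^2/w_j^2$. The density of $b_i$ multiplied by $\gamma_1(\langle b_i,F_j\rangle/\tau)$ is therefore $(2\pi)^{-1/2}\tau/w_j$ times the density of $\mathcal N(0,\Theta_j)$. We absorb the factor $\tau/w_j$ into the $i$-th row of $DH_b$. That row becomes $DF_j^\top b_i/w_j$, which has law $\mathcal N(0,\Gamma_j)$ when $b_i\sim\mathcal N(0,\Theta_j)$. By \eqref{eq:kz},
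\[
\E\bigl[\gamma_d(H_b)\,|\det DH_b|\bigr]=\frac{d!}{(2\pi)^d}\,V(\mathcal E_{j_1},\dots,\mathcal E_{j_d})\prod_ij_i .
\]
With \eqref{eq:area} and Tonelli's theorem, this gives $\int V(\mathcal E_{j_1},\dots,\mathcal E_{j_d})\,dx\le(2\pi)^d/d!$. The claim follows by integrating Minkowski's expansion
\[
\vol\Bigl(\sum_jt_j\mathcal E_j\Bigr)=\sum_{j_1,\dots,j_d}t_{j_1}\cdots t_{j_d}\,V(\mathcal E_{j_1},\dots,\mathcal E_{j_d}).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:volume} (Volume Inequality)}\label{app:volume}

\begin{proof}
We use the notation \eqref{eq:ell} with $\tau^2=1/d$. Put $W^2=\sum_jw_j^2=r/d+Q_A$, and let $\mathcal K(x)$ be the convex hull of $\mathcal E_1(x)\cup\dots\cup\mathcal E_r(x)$.

\emph{The convex hull is small on average.}
A point of $\mathcal K$ has the form $\sum_jt_jy_j$, with $y_j\in\mathcal E_j$ and $t$ a probability vector. The positive integers $\lfloor dt_j\rfloor+1$ have sum at most $d+r$. Increasing one of them if necessary, we find positive integers $n_j\ge dt_j$ with sum exactly $d+r$. Each $\mathcal E_j$ is convex and contains the origin, so the point lies in $\sum_j(n_j/d)\mathcal E_j$. There are $\binom{d+r-1}{r-1}=rN/(d+r)$ such integer vectors. Proposition~\ref{prop:zeros} and $(1+r/d)^d\le e^r$ give
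\begin{equation}\label{eq:hull}
\int\vol\mathcal K(x)\,dx\le\frac{rN}{d+r}\,e^r\,\frac{(2\pi)^d}{d!}.
\end{equation}

\emph{The convex hull contains a large ellipsoid.}
Let $\widetilde G=\sum_jj^{-2}DF_j^\top\Theta_jDF_j$, and let $h_j$ be the support function of $\mathcal E_j$. The support function of $\widetilde G^{1/2}\Ball$ is $(\sum_jw_j^2h_j^2)^{1/2}\le W\max_jh_j$. Hence $\widetilde G^{1/2}\Ball\subset W\mathcal K$, and
\begin{equation}\label{eq:contain}
\omega_d\sqrt{\det\widetilde G}\le W^d\vol\mathcal K .
\end{equation}

\emph{Comparing determinants.}
We claim that
\begin{equation}\label{eq:det}
\det\widetilde G\ge\det G_A\prod_j\frac{\tau^2}{w_j^2}\ge\det G_A\Bigl(\frac{r}{dW^2}\Bigr)^r .
\end{equation}
We may assume that $G_A$ is nonsingular. The matrix obtained by stacking the $DF_j/j$ can be written as $OG_A^{1/2}$ with $O^\top O=I_d$. Then $\det\widetilde G=\det G_A\det(O^\top\Theta O)$, where $\Theta=\bigoplus_j\Theta_j$. By interlacing, $\det(O^\top\Theta O)$ is at least the product of the $d$ smallest eigenvalues of $\Theta$. Since $0\prec\Theta\preceq I$, this product is at least $\det\Theta=\prod_j\tau^2/w_j^2$. The second inequality in \eqref{eq:det} is the AM--GM inequality.

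\emph{Combining.}
We have $W^2\le(1+r/d)\max(1,Q_A)$. By \eqref{eq:contain} and \eqref{eq:det},
\[
S_A^{-d/2}\le\Bigl(1+\frac rd\Bigr)^{\frac{d+r}2}\frac{\sqrt{\det G_A}}{W^{d+r}}
\le\Bigl(1+\frac rd\Bigr)^{\frac d2}\Bigl(1+\frac dr\Bigr)^{\frac r2}\frac{\vol\mathcal K}{\omega_d}
\le e^{r/2}N^{1/2}\,\frac{\vol\mathcal K}{\omega_d},
\]
where the last step uses $(1+d/r)^r\le N$. The duplication formula and $\Gamma(t+\frac12)\le\sqrt t\,\Gamma(t)$ give
\[
\frac{(2\pi)^d}{d!\,\omega_d^2}=\sqrt\pi\,\frac{\Gamma(d/2+1)}{\Gamma((d+1)/2)}\le\sqrt{\frac{\pi(d+1)}2}.
\]
Integrating and using \eqref{eq:hull}, we obtain
\[
\int S_A^{-d/2}\,dx\le e^{3r/2}N^{3/2}\,\frac{r\sqrt{\pi(d+1)/2}}{d+r}\,\omega_d .
\]
The fraction is at most $\sqrt{\pi r/2}\le e^{r/2}$. The bound on sublevel sets follows from Markov's inequality.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:comp} (Computation)}\label{app:comp}

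\begin{proof}
Both $Q_A$ and $G_A$ are linear in $A$. Thus $m_A$ is convex, $u_A$ is concave by Minkowski's determinant inequality, and $\widehat L(\cdot,s)$ is convex.

We work in the monomial basis. Let $Q_*$ be the maximum of $Q_A$ over the fit fold. The empirical moment matrices are nonsingular, so there is $\beta\ge1$ such that $\sum_j\tr A_j\le\beta Q_*$ and $u_A(\varepsilon_i)\le\beta Q_*$ for all $A$ and all fit points. For rational inputs, $\log\beta$ is polynomial in $N$ and the input length.

Suppose that $\widehat L(A,s)\le1/2$. The point attaining $Q_*$ gives $Q_*^{1+r/d}\le s\beta Q_*+T/2$, so either $Q_*\le T$ or $1\le Q_*^{r/d}\le2s\beta$. In the first case, a point with loss at most $1/2$ gives $1/2\le s\beta T$. In both cases,
\[
s\ge\frac1{2\beta T},\qquad\sum_j\tr A_j\le\beta\max\{T,(2s\beta)^{d/r}\}.
\]
The choice $F_1(x)=x/\rho$ with $\rho=\max_i|\varepsilon_i|$, and $F_j=0$ for $j\ge2$, has zero loss at $s=\rho^2$. Hence $1/(2\beta T)\le s_0\le\rho^2$.

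Take a geometric grid of ratio $1+1/d$ that starts at $1/(2\beta T)$ and ends above $\rho^2$. It has polynomially many points. At each one, minimize $\widehat L(\cdot,s)$ to accuracy $\kappa$ over the positive semidefinite tuples obeying the trace bound above. The logarithm of that bound is polynomial, so the ellipsoid method does this in polynomial time \cite{gls}. Every grid point above $s_0$ yields a value at most $3\kappa$. The smallest grid point yielding such a value meets the requirements of Step~2.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:example} (Separation)}\label{app:example}

\begin{proof}
By Chernoff's bound, the set $\{|v|^2+|z|^2\le5d\}$ has probability at least $1-e^{-d}$. Computing its volume in the coordinates $(v,w)$ gives
\[
\OPT_\eta(P)\le\sigma^n\omega_d(5d)^{d/2}\le(C\sigma)^n .
\]

\emph{Linear kernel.}
The residual is centered, and its covariance is diagonal with entries in $[1,2]$. For large $d$ we have $|\varepsilon|^2\ge d/2$ with probability above $1/2$. The region therefore contains a point with $|x|^2\ge d/2$, and hence the ball of radius $\sqrt d/2$. This ball has volume at least $c^d$.

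\emph{Quadratic kernel.}
The nonconstant features are $\sqrt2x_a$, $x_a^2$ and $\sqrt2x_ax_b$ for $a<b$. The pairs $(v_i,w_i)$ are independent and centered, and $\E v_iw_i=0$. The feature covariance is thus block diagonal, with one $5\times5$ block for each pair and one scalar for each product of coordinates from different pairs. Multiplied by $1+\lambda/2$, the score equals
\[
\sum_ih(v_i,w_i)+\sum_{\substack{a<b\\ \text{in different pairs}}}\frac{2+\lambda}{2\,\E\varepsilon_a^2\,\E\varepsilon_b^2+\lambda}\,x_a^2x_b^2,
\]
where $h\ge0$ is the contribution of one block. The second sum lies between $(1+\sigma^2)^{-2}U$ and $U$, where $U=\sum_{i<l}(v_i^2+w_i^2)(v_l^2+w_l^2)$. Under $P$ we have $U/n^2\to2$ in probability, uniformly over $\sigma\le1/d$. For large $d$, the threshold of the region is therefore at least $3n^2/2$.

We claim that $h(v,w)\le C(1+z^2)$ when $|v|,|w|\le1$, where $z=(w-(v^2-1)/\sqrt2)/\sigma$. For $\lambda\ge1$ this follows from $(\Sigma+\lambda I)^{-1}\preceq I/\lambda$. For $\lambda\le1$, $h$ is at most $3/2$ times the unregularized Mahalanobis form of the block, which is invariant under affine changes of the features. We evaluate it in the features $(v,z,v^2,vw,w^2)$. As polynomials in $(v,z)$, these are linearly independent modulo constants for every $\sigma\in[0,1]$. By compactness, their covariance has a uniformly bounded inverse, and the claim follows.

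Now consider the points with $|v_i|\le1/2$ and $|z_i|\le c_1\sqrt n$ for all $i$. If $c_1$ is small and $n$ is large, they satisfy $|w_i|\le1$, $U\le25n^2/32$ and $\sum_ih(v_i,w_i)\le n^2/2$. They all belong to the region, and they fill a volume $(2c_1\sigma\sqrt n)^n$. Dividing by $(C\sigma)^n$ gives the second bound.
\end{proof}

\section{Theoretical Analysis}

\subsection{Auxiliary Results}

\begin{lemma}[Calibration]\label{lem:cal}
Let the score $S$ and the number $t$ be determined by the fit fold, with $P(S>t)\le\alpha/2$. If $T\ge8/\alpha$, then $\hat q\le t$ with conditional probability at least $1-e^{-T\alpha^2/8}$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, with this probability at least $(1-3\alpha/4)T$ scores on the quantile fold are at most $t$. This number is at least $(1-\alpha)T+2\ge\lceil(1-\alpha)(T+1)\rceil$.
\end{proof}

\begin{lemma}[Density Domination]\label{lem:dom}
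Let $F:\R^d\to\R^d$ be continuously differentiable, and let $F(\varepsilon)$ have density $\psi$. Then $P$ has a density $p\le\psi(F)\,|\det DF|$. Moreover, if $\eta\in(0,1)$ and $p\le\eta/\OPT_\eta(P)$ on a Borel set $\Omega$, then $P(\Omega)\le2\eta$.
\end{lemma}

\begin{proof}
For compact $O$, the area formula gives
\[
P(O)\le\int_{F(O)}\psi\le\int_O\psi(F)\,|\det DF| .
\]
Inner regularity extends this to Borel sets, which proves the first claim. It also follows that $0<\OPT_\eta(P)<\infty$. If $P(O)\ge1-\eta$, then $P(\Omega)\le\eta+\eta\vol(O)/\OPT_\eta(P)$. Taking the infimum over $O$ proves the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle} (Oracle Inequality)}\label{app:oracle}

\begin{proof}
We use three events, each of probability at least $1-\delta/3$.

\emph{The comparator is feasible.}
We have $L(A,s;\cdot)\le m_A\mathbf 1\{S_A>s\}$ and $m_A\ge1$. By \eqref{eq:adm}, the first two moments of $L(A,s;\varepsilon)$ are at most $\kappa$. Chebyshev's inequality gives $\widehat L(A,s)\le2\kappa$ with probability at least $1-1/(T\kappa)$. On this event, $\hat s\le(1+1/d)s$.

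\emph{The fitted score generalizes.}
Put $\theta=12\kappa/\alpha\le1/2$ and $t=\hat s/(1-\theta)$. If $S_{\hat A}(x)>t$, then $L(\hat A,\hat s;x)>\theta m_{\hat A}(x)\ge\theta$. The fraction of fit points with $S_{\hat A}>t$ is thus at most $3\kappa/\theta=\alpha/4$.

For any $A'$ and $t'>0$, the set $\{S_{A'}\le t'\}$ is defined by the two inequalities
\[
1\le y\det G_{A'}(x),\qquad Q_{A'}(x)^{d+r}\le y\det G_{A'}(x),\qquad\text{where }y=(t')^d .
\]
These are polynomial in $(x,A',y)$, of total degree at most $(2r+1)(d+r)$, and $(A',y)$ consists of at most $rN^2$ real parameters. A class with $n$ parameters, defined by a Boolean formula in $l$ polynomial inequalities of degree at most $\Delta$, has VC dimension at most $2n\log_2(8e\Delta l)$ \cite[Theorem~2.2]{gj}. Our class therefore has VC dimension $v\le CrN^2\log(d+r)$.

With probability at least $1-\delta/3$, empirical and true probabilities differ by at most $C\sqrt{(v+\log(3/\delta))/T}$ uniformly over the class. This follows from \cite[Theorem~8.3.23]{vershynin} and McDiarmid's inequality. By \eqref{eq:T} the deviation is at most $\alpha/4$, so $P(S_{\hat A}>t)\le\alpha/2$.

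\emph{Calibration.}
Lemma~\ref{lem:cal} now gives $\hat q\le t$ with probability at least $1-\delta/3$. On the three events, Theorem~\ref{thm:volume} yields
\[
\vol(\Reg)\le K\omega_d\Bigl(\frac{1+1/d}{1-\theta}\Bigr)^{d/2}s^{d/2}\le2Ke^{\theta d}\omega_ds^{d/2},
\]
because $(1-\theta)^{-1}\le e^{2\theta}$ for $\theta\le1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper} (Near-Minimum Volume)}\label{app:upper}

\begin{proof}
Let $Z=F(\varepsilon)$ have the spherical log-concave density $\psi$. Multiplying $F$ by a constant, we may assume that $\psi(0)=1/\omega_d$.

\emph{The latent law.}
The density $\psi$ is radially nonincreasing, so $\omega_d|z|^d\psi(z)\le1$. Together with $\psi\le\psi(0)$, this gives
\begin{equation}\label{eq:psi}
\psi(z)\le\omega_d^{-1}\max(1,|z|)^{-d}.
\end{equation}
Write $\psi(z)=\omega_d^{-1}e^{-g(|z|)}$, with $g$ convex and $g(0)=0$. By \eqref{eq:psi} we have $g(e)\ge d$, and convexity gives $g(\rho)\ge d\rho/e$ for $\rho\ge e$. For $\rho\ge9$ we have $\log\rho\le\rho/4$, and $1/e-1/4\ge1/9$. The density of $|Z|$ at such $\rho$ therefore satisfies
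\[
d\rho^{d-1}e^{-g(\rho)}\le\frac d9\,e^{-d\rho/9}.
\]
If $\xi$ is a standard exponential variable, it follows that
\begin{equation}\label{eq:tail}
\E\bigl[|Z|^8\mathbf 1\{|Z|>9\Lambda\}\bigr]\le e^{-d\Lambda}\,\E(9\Lambda+9\xi/d)^8\le\eta\,(9\Lambda)^8\,\E(1+\xi)^8 .
\end{equation}

\emph{The comparator.}
Let $A$ be the tuple in \eqref{eq:flow}, and define $s$ by
\[
\omega_ds^{d/2}=(9\Lambda)^r\,\Pi\,\OPT_\eta(P)/\eta .
\]
On $\Omega=\{|F|\le9\Lambda,\ S_A>s\}$, Lemma~\ref{lem:dom} with \eqref{eq:psi} and \eqref{eq:flow} gives
\[
p\le\frac{|\det DF|}{\omega_d\max(1,|F|)^d}=\frac{\Pi\max(1,|F|)^r}{\omega_dS_A^{d/2}}\le\frac{\eta}{\OPT_\eta(P)} .
\]
The same lemma then gives $P(\Omega)\le2\eta$. Since $r\le d$, we have $m_A^2\le\max(1,|F|)^8$. Adding \eqref{eq:tail},
\[
\E\bigl[m_A^2\mathbf 1\{S_A>s\}\bigr]\le(9\Lambda)^8\bigl(2+\E(1+\xi)^8\bigr)\eta=:C_0\Lambda^8\eta=\kappa .
\]
Theorem~\ref{thm:oracle} applies and proves the first bound. Under the conditions for \eqref{eq:main}, we have $\Lambda=1$, $12\kappa d/\alpha=1/2$ and $N\le(2d)^r$, which proves the second.
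\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} (The B\'ezout Factor Is Necessary)}\label{app:lower}

\begin{proof}
We build a map with many sheets and place each small piece of the latent ball on a random sheet.

\emph{Many sheets with comparable Jacobians.}
The Chebyshev polynomial $\mathsf T_j$ has $j$ simple roots $\cos\vartheta$, where $\vartheta$ runs over the odd multiples of $\pi/(2j)$ in $(0,\pi)$. At these roots, $|\mathsf T_j'|=j/\sin\vartheta\in[j,j^2]$. Let $F(x)=(\mathsf T_{r_i}(x_i)/\sigma)_{i\le d}$. This map has $\Pi$ nonsingular zeros, and the values of $|\det DF|$ at them lie within a factor $\Pi$ of each other. Some $n\ge\Pi/(1+\log_2\Pi)$ of these values thus lie within a factor $2$.

Take $\sigma$ small. By the inverse function theorem, the corresponding zeros have disjoint neighborhoods $U_1,\dots,U_n$, each mapped diffeomorphically onto $\Ball$ by $F$. By continuity, there is $J>0$ with $J\le|\det DF|\le4J$ on their union.

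\emph{A family of laws.}
Partition $\Ball$ into $8T$ cells of equal volume. A labeling $b$ assigns a sheet in $\{1,\dots,n\}$ to each cell. Draw $Z$ uniformly from $\Ball$, and let $P_b$ be the law of its preimage on the sheet assigned to its cell. The map $F$ sends $P_b$ to the uniform law on $\Ball$. Hence $P_b\in\mathcal P(r_1,\dots,r_d)$ and $\OPT_0(P_b)\le\omega_d/J$.

\emph{Averaging over labelings.}
Choose $b$ uniformly at random. The test residual shares its cell with one of the $T$ observations with probability at most $1/8$. Otherwise its sheet is uniform and independent of the observations and of all the latent points. Let $\varepsilon'$ be the preimage of the latent test point on an independent uniform sheet. It is independent of $\Reg$ and has density at most $4J/(n\omega_d)$. Therefore
\[
\frac34\le\mathbb P(\varepsilon\in\Reg)\le\frac18+\mathbb P(\varepsilon'\in\Reg)\le\frac18+\E\min\Bigl\{1,\frac{4J\vol(\Reg)}{n\omega_d}\Bigr\}.
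\]
A random variable in $[0,1]$ with mean at least $5/8$ is at least $1/4$ with probability at least $1/2$. So $\vol(\Reg)\ge n\omega_d/(16J)$ with probability at least $1/2$ for random $b$, and hence for some fixed $b$. For that $b$, the right side is at least $n\,\OPT_0(P_b)/16$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rbf} (RBF Kernel)}\label{app:rbf}

We use the definitions of Section~\ref{sec:rbf} and put $\nu=1+\log B/\log d$. The main step is an analogue of Theorem~\ref{thm:volume}.

\begin{lemma}[RBF Volume Inequality]\label{lem:rbf}
If $d\ge2$, $R\ge1$, $2\le B\le e^d$ and $\tr A\le B^2$, then $\int S_A^{-d/2}dx\le(CR\nu)^d\omega_d$.
\end{lemma}

\begin{proof}
Call a Hilbert-valued map $F=\Psi\phi$ admissible if $\Psi$ has Hilbert--Schmidt norm at most $B$. We will show that every admissible $F$ satisfies
\begin{equation}\label{eq:local}
I(F):=\int_\Omega\det(I+DF^*DF)^{1/2}dx\le(C\nu)^d\omega_d,\qquad\Omega=\{x\in\Ball:|F(x)|\le1\}.
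\end{equation}

\emph{Reduction to \eqref{eq:local}.}
The map $F=A^{1/2}\phi$ is admissible and satisfies $|F|\le B$. Its translates are admissible too, because the kernel is translation invariant. Cover $R\Ball$ by at most $(3R)^d$ unit balls. Split each ball into $\{|F|\le1\}$ and the shells $\{2^{i-1}<|F|\le2^i\}$ for $1\le i\le\lceil\log_2B\rceil\le Cd$. On the first set, $S_A^{-d/2}$ is at most the integrand in \eqref{eq:local}. On the $i$-th shell, it is at most $2^d$ times that integrand for the admissible map $2^{-i}F$. Summing these bounds proves the lemma.

\emph{Derivatives.}
The feature map can be written as $\phi(x)=e^{-|x|^2/2}(x^{\otimes j}/\sqrt{j!})_{j\ge0}$. Thus $F=e^{-|x|^2/2}U$, where
\[
U(x)=\sum_{j\ge0}\frac{\Psi_j[x^{\otimes j}]}{\sqrt{j!}},\qquad\sum_j\|\Psi_j\|^2\le B^2 .
\]
The $\Psi_j$ are symmetric Hilbert-valued tensors, and all tensor norms are Hilbert--Schmidt norms. We have $DF=e^{-|x|^2/2}DU-Fx^\top$, so on $\Omega$
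\begin{equation}\label{eq:FU}
|U|\le2,\qquad|DF\,v|\le|DU\,v|+|v|\quad\text{for all }v\in\R^d .
\end{equation}
For $x\in\Ball$, termwise differentiation and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:deriv}
\|D^jU(x)\|^2\le B^2\sum_{i\ge0}\frac{(i+j)!}{i!^2}\le B^2j!\sum_{i\ge0}\frac{2^{i+j}}{i!}=e^2B^22^jj!\,.
\end{equation}
Let $y,y'$ be independent and uniform on $\Ball$. The second-moment operator of $y^{\otimes j}$ has squared Hilbert--Schmidt norm $\E\langle y,y'\rangle^{2j}\le(2j-1)!!/d^j\le2^jj!/d^j$. This also bounds the square of its operator norm, so every Hilbert-valued $j$-tensor $\Phi$ satisfies
\begin{equation}\label{eq:rand}
\E\bigl|\Phi[y^{\otimes j}]\bigr|\le\|\Phi\|\,(2^jj!/d^j)^{1/4}.
\end{equation}

\emph{Taylor expansion around a random center.}
Fix $x\in\Omega$, and write $U(x+ty)=\sum_jh_jt^j$ and $DU(x+ty)=\sum_jh_j't^j$. By \eqref{eq:deriv} and \eqref{eq:rand},
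\[
\E|h_j|+\E\|h_j'\|\le eB\bigl(1+\sqrt{2(j+1)}\bigr)(8/d)^{j/4}(j!)^{-1/4}.
\]
Let $U_z$ be the Taylor polynomial of $U$ of degree $n\ge1$ centered at $z=x+y$. For $j\ge1$, the degree-$n$ Taylor polynomial of $t^j$ at $t=1$ takes the value $\sum_{i\le n}(-1)^i\binom ji=(-1)^n\binom{j-1}n$ at $t=0$. Also, $DU_z$ is the Taylor polynomial of $DU$ of degree $n-1$ at $z$. Hence
\[
U_z(x)-U(x)=(-1)^n\sum_{j>n}\binom{j-1}{n}h_j,\qquad
DU_z(x)-DU(x)=(-1)^{n-1}\sum_{j\ge n}\binom{j-1}{n-1}h_j' .
\]
The binomial coefficients are at most $2^j$, and the factor $(j!)^{-1/4}$ makes the resulting series converge. Therefore
\[
\E|U_z(x)-U(x)|+\E\|DU_z(x)-DU(x)\|\le C_1B\,d^{-n/4}
\]
for an absolute constant $C_1\ge1$. Take $n=\lceil4\log(2C_1B)/\log d\rceil$, so that $n\le C\nu$ and $n\le Cd$. By Markov's inequality, both errors are at most $1$ for a set of centers $z\in2\Ball$ of volume at least $\omega_d/2$.

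\emph{Averaging over centers.}
Define the polynomial map $H_z(x')=\frac14(x',U_z(x'))$, which depends on $z$ alone and has finite-dimensional range. For the pairs $(x,z)$ just described, \eqref{eq:FU} gives $|H_z(x)|\le\sqrt{10}/4\le1$ and $|DF\,v|\le|DU_z\,v|+2|v|$. Hence $I+DF^*DF\preceq100\,DH_z^*DH_z$ at $x$. By Tonelli's theorem,
\[
\frac{\omega_d}2\,I(F)\le10^d\int_{2\Ball}\int_{\{|H_z|\le1\}}\det(DH_z^*DH_z)^{1/2}\,dx\,dz .
\]
Apply Theorem~\ref{thm:volume} with $r=n$, $F_n=H_z$ and all other $F_j=0$. It bounds the inner integral by $n^de^{2n}\binom{d+n}{n}^{3/2}\omega_d$, which is at most $(C\nu)^d\omega_d$ because $n\le C\nu$ and $n\le Cd$. Since $\vol(2\Ball)=2^d\omega_d$, this proves \eqref{eq:local}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rbf}]
At each $x$, the vectors $\phi,\partial_1\phi,\dots,\partial_d\phi$ are orthonormal. Thus $\tr(G_A-I)\le B^2$ and $u_A\le1+B^2$, which gives $s_0\ge1/(2+2B^2)$. The pair $(A,s)=(0,1)$ has zero loss, so $s_0\le1$ and $\hat s\le2$.

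\emph{The comparator.}
Take $A=\sum_if_i\otimes f_i$, $\eta=\kappa/2=\alpha/48$ and $\omega_ds^{d/2}=M^d\,\OPT_\eta(P)/\eta$. Then $m_A(\varepsilon)=1$ almost surely. By Lemma~\ref{lem:dom}, on $R\Ball$,
\[
p\le M^d|\det DF|/\omega_d\le M^dS_A^{-d/2}/\omega_d ,
\]
and so $P(S_A>s)\le\kappa$. As in Appendix~\ref{app:oracle}, Chebyshev's inequality gives $\hat s\le2s$ with probability at least $1-\delta/3$.

\emph{Generalization.}
For $s'\in[0,2]$, the loss $L(A',s';x)$ is a function of the vector $(Q_{A'},G_{A'}-I,s')\in\R^{d^2+2}$. The gradient of $\det(G)^{1/d}$ is $d^{-1}\det(G)^{1/d}G^{-1}$. The loss is therefore $CB^2$-Lipschitz on the convex set where $G\succeq I$, $\tr(G-I)\le B^2$ and $s'\in[0,2]$.

Maurer's inequality \cite{maurer} states that, for a $\beta$-Lipschitz function $h$, a class of vector-valued functions $g$, and independent signs $\zeta$,
\[
\E\sup_g\sum_i\zeta_ih(g(x_i))\le\sqrt2\,\beta\;\E\sup_g\sum_{i,l}\zeta_{il}\,g_l(x_i).
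\]
Each of our first $d^2+1$ coordinates is the inner product of $A'$ with an operator of unit Hilbert--Schmidt norm, and $\|A'\|_{\mathrm{HS}}\le B^2$. The last expectation is thus at most $B^2\sqrt{T(d^2+1)}+2\sqrt T$. By symmetrization,
\[
\E\sup_{A',s'}\bigl(\E L(A',s';\varepsilon)-\widehat L(A',s')\bigr)\le CB^4d/\sqrt T .
\]
The supremum is nonnegative, as the pair $(0,1)$ shows. By Markov's inequality it is at most $\kappa$ with probability at least $1-\delta/3$. On this event the population loss of $(\hat A,\hat s)$ is at most $4\kappa$. On $R\Ball$, the loss exceeds $1/2$ wherever $S_{\hat A}>2\hat s$, so $P(S_{\hat A}>2\hat s)\le8\kappa\le\alpha/2$.

\emph{Combining.}
Lemma~\ref{lem:cal} gives $\hat q\le2\hat s$ with probability at least $1-\delta/3$. On the three events we have $\hat q\le4s$, and Lemma~\ref{lem:rbf} yields
\[
\vol(\Reg)\le(CR\nu)^d\omega_d(4s)^{d/2}=\frac{48}\alpha\,(2CRM\nu)^d\,\OPT_{\alpha/48}(P).
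\]
Enlarging $C$ completes the proof.
\end{proof}

\end{document}
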